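# Reward Alignment in Weighted Team Contests: A Sharp Bound on Discriminatory Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two managers split fixed victory bonuses among players who meet in pairwise battles. Kuang, Lu and Zhu show that this allocation game has a unique equilibrium when all battles count equally and winning odds are concave in effort. They also show that unequal scores can destroy pure equilibrium. I extend their theorem to weighted quota rules. If scores are positive integers no larger than $m$ and every battle is a Tullock contest with power at most $1/m$, the game has a unique Nash equilibrium. It is pure, and both managers choose the same shares. The bound does not depend on the number of battles, the quota, budgets or costs, and it is best possible for every $m$. The theorem also covers other ratio-form technologies under a curvature condition. With equal scores, that condition is a nonincreasing hazard rate, which is weaker than concave odds. For a common technology under simple majority, it is necessary and sufficient for pure equilibrium to exist at all costs.

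## 1 Introduction

In many team competitions some battles count for more than others. A procurement agency assigns different points to different technical criteria, a tournament makes later matches worth more, and electoral districts carry different numbers of votes. A manager who divides a victory bonus among her players must take these scores into account, and so must her rival.

Kuang, Lu and Zhu (2026a) solve this allocation game when scores are equal and a simple majority wins. If each player's winning odds are concave in her effort, there is exactly one pure equilibrium. Both managers divide their budgets in proportion to *salience*, the product of a battle's discriminatory power, closeness and pivotality. The revised version of their paper (2026b) extends the result to every threshold on the number of wins and excludes mixed equilibria. It also gives a weighted-majority game with no pure equilibrium.

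To see what unequal scores change, take one battle worth six points and seven battles worth one point each. Seven points win. All battles are lotteries, costs are equal, and each budget is 70. The salience formula puts 63 on the large battle and 1 on each small one, and each team wins with probability $1/2$. A manager who abandons the large battle and puts 10 on each small one wins with probability $(10/11)^7>0.51$. The small battles are nearly worthless one at a time, but together they replace the large one.

This paper determines how much discriminatory power is compatible with such replacement. The main result, Theorem 1, applies to every quota rule with positive integer scores at most $m$. For Tullock battles with powers $r_t$, it says that the salience allocation is the unique Nash equilibrium whenever

$$r_t\le 1/m\qquad\text{for every battle }t.$$

The number of battles, the quota, budgets, costs and biases are unrestricted. For each $m$, no larger bound is valid (Proposition 2).

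The theorem is also stronger than the known result when scores are equal. For smooth ratio-form technologies, it replaces concave odds by a nonincreasing hazard rate. This admits technologies whose odds are strictly convex everywhere. If the battles share one technology and neither team needs to win them all, the hazard condition is necessary for pure equilibrium to exist at all costs (Proposition 3).

A further result identifies the victory rules that work with the lottery technology. For any common Tullock power in $(1/2,1]$, a monotone rule without irrelevant battles has a pure equilibrium at all costs if and only if it is a threshold on the number of wins (Proposition 4).

The difficulty is to rule out large deviations. Kuang, Lu and Zhu do so by proving that the winning probability is log-concave in the battle odds, a property that fails with unequal scores. I compare marginal returns directly. The key estimate concerns two conditional distributions of outcomes: victories that depend on battle $t$, and victories that depend on battle $s$. In any set of battles, the expected numbers of wins under these distributions differ by at most $m$ (Theorem 2). This limits how fast a reallocation can make one battle more pivotal than another.

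The results concern simultaneous, independent battles and the managers' reduced-form game, completed at zero rewards as in Kuang, Lu and Zhu (2026a). The bound $1/m$ is exact for the rules described in Proposition 2. Other rules, or particular costs, may permit a larger power.

The model of pairwise battles comes from Fu, Lu and Pan (2015). The allocation stage, the alignment argument and the salience formula are due to Kuang, Lu and Zhu. My contribution is to establish when that formula is an equilibrium. The reduced-form game is also a Blotto game with a weighted-majority objective. For lottery battles, Lake (1979) derives aligned shares under equal budgets, and Duffy and Matros (2015) identify the candidate under unequal budgets and verify it in small games. Kim and Kim (2019) assert general existence, which the example in Kuang, Lu and Zhu (2026b) refutes. To my knowledge, no existence bound independent of the number of battles was available for general scores. Fan, Kuang and Lu (2026) obtain sharp bounds on the Tullock power in a different model, with linear effort costs in place of budgets and with prizes that depend on win counts. Their bounds shrink as battles are added.

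The proof draws on three ideas from other fields. Conditioning two independent copies on where they agree is called folding (Reimer, 2000; van den Berg and Gandolfi, 2013), and Gandolfi (2018) iterates it to prove correlation inequalities. The base case of my induction adapts the partial-sum argument that bounds minimal solutions of a linear Diophantine equation (Lambert, 1987; Diaconis, Graham and Sturmfels, 1996). Finally, Alimohammadi, Anari, Shiragur and Vuong (2021) use bounds on conditional marginals to obtain log-concavity in fractional powers. Theorem 2 plays a similar role here.

Section 2 describes the game. Section 3 proves the main theorem. Section 4 gives the converse results, and Section 5 concludes. Remaining proofs are in the Appendix.

## 2 Model

Teams $A$ and $B$ meet in $n\ge2$ simultaneous battles, indexed by $t\in\mathcal N=\{1,\dots,n\}$. A *victory rule* is a family $\mathcal W$ of subsets of $\mathcal N$ that is closed under taking supersets. Team $A$ wins the contest if the set of battles it wins belongs to $\mathcal W$. Otherwise $B$ wins. Battle $t$ is *critical* in $U$ if $U\in\mathcal W$ and $U\setminus\{t\}\notin\mathcal W$. Throughout, every battle is assumed to be critical in some set, so that no battle is irrelevant.

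The rule is *weighted* if there are positive integer scores $a_t$ and an integer quota $Q$ such that

$$U\in\mathcal W\iff \sum_{t\in U}a_t\ge Q .$$

Team $B$ then faces the same scores and the quota $\sum_t a_t-Q+1$. A *count rule* is a weighted rule with all scores equal to one.

Manager $i\in\{A,B\}$ maximizes her team's winning probability. The managers simultaneously announce rewards $v_{it}\ge0$ with $\sum_t v_{it}=W_i>0$. The players observe the rewards and choose efforts $e_{it}\ge0$. Team $i$'s player in battle $t$ pays $c_{it}e_{it}$, where $c_{it}>0$, and receives $v_{it}$ if team $i$ wins the contest. Players are risk neutral, and battle outcomes are independent given efforts.

### 2.1 Contest Technology

The following assumption is maintained throughout.

**Assumption 1.** At positive efforts, team $A$ wins battle $t$ with probability

$$P_t(z)=\frac{\exp\ell_t(z)}{1+\exp\ell_t(z)},\qquad z=\log\frac{e_{At}}{e_{Bt}},$$

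where $\ell_t$ is twice continuously differentiable, $\ell_t'>0$, and $\ell_t(z)\to\pm\infty$ as $z\to\pm\infty$. Positive effort beats zero effort surely. If both efforts are zero, a fair coin decides.

These are the first two parts of the assumption in Kuang, Lu and Zhu (2026a). Their third part, concave odds, is $|\ell_t''|\le\ell_t'(1-\ell_t')$. I replace it as follows.

**Definition 1 (Curvature condition).** For an integer $m\ge1$, battle $t$ satisfies $C(m)$ if, at every $z$,

$$-\ell_t'\bigl[1-(m-1+P_t)\ell_t'\bigr]\;\le\;\ell_t''\;\le\;\ell_t'\bigl[1-(m-P_t)\ell_t'\bigr].\tag{1}$$

It satisfies $C(m)$ *strictly* if both inequalities are strict at every $z$.

Interchanging the teams replaces $\ell_t(z)$ by $-\ell_t(-z)$ and swaps the two inequalities. Also, $C(m)$ implies $C(1)$.

To interpret $C(1)$, let $\Lambda_t(x)=-\log\bigl(1-P_t(\log x)\bigr)$. Its derivative $P_t\ell_t'/x$ is the hazard rate of winning as relative effort $x$ rises. The logarithm of this rate has $z$-derivative $(1-P_t)\ell_t'+\ell_t''/\ell_t'-1$. The upper inequality in $C(1)$ therefore says exactly that $\Lambda_t$ is concave. The lower one says the same for team $B$. Since $0<P_t<1$, concave odds imply that $C(1)$ holds strictly.

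**Leading example (power form).** A Tullock battle with power $r_t>0$ and bias $\beta_t\in\mathbb R$ has $\ell_t(z)=r_tz+\beta_t$. It satisfies $C(m)$ if and only if $r_t\le1/m$, and it then does so strictly.

**An example with convex odds.** For $1<\kappa\le\sqrt{3/2}$, let $A$ win with probability

$$\frac{\kappa e_A^2+e_Ae_B}{\kappa e_A^2+2e_Ae_B+\kappa e_B^2}.$$

This technology treats the players symmetrically and satisfies Assumption 1. With $x=e_A/e_B$, the odds equal $\kappa x+1-\kappa^2+\kappa(\kappa^2-1)/(x+\kappa)$, which is strictly convex. Nevertheless $C(1)$ holds strictly, because

$$-\Lambda''(x)=\frac{\kappa^2(3-2\kappa^2)+4\kappa x+(2\kappa^4+4\kappa^2)x^2+4\kappa^3x^3+\kappa^2x^4}{(x+\kappa)^2(\kappa x^2+2x+\kappa)^2}>0 .$$

### 2.2 Preliminaries

The *pivotality* $\theta(t)$ is the probability that the other outcomes leave battle $t$ to decide the contest. It is the same for both teams. The next two lemmas adapt results of Kuang, Lu and Zhu (2026a) to general rules and to the weaker curvature condition.

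**Lemma 1 (Reduced form).** *Suppose all rewards are positive. Every pure equilibrium of the effort stage satisfies*

$$\frac{e_{At}}{e_{Bt}}=x_t\triangleq\frac{c_{Bt}v_{At}}{c_{At}v_{Bt}}\qquad\text{for all }t.$$

*If every battle satisfies $C(1)$, exactly one such equilibrium exists.*

**The managers' problem.** In the *allocation game*, team $A$ wins battle $t$ with probability $p_t=P_t(\log x_t)$. A battle funded by only one manager goes to her team, and a battle funded by neither is a fair coin. From now on, equilibrium refers to this constant-sum game. It is well defined under Assumption 1 alone.

Let $F(\mathbf x)$ be team $A$'s probability of winning the contest. The function $F$ is nondecreasing and extends continuously to $[0,\infty]^n$. At positive finite ratios,

$$\partial_tF(\mathbf x)=\frac{\theta(t)\,p_t(1-p_t)\,\ell_t'(\log x_t)}{x_t}>0.\tag{2}$$

**Lemma 2.** *Under any victory rule, every reward is positive in every pure equilibrium.*

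## 3 Equilibrium Characterization

I first identify the only possible pure equilibrium. I then show that it is an equilibrium if the victory rule satisfies an exchange condition, and finally prove that condition for weighted rules.

### 3.1 Reward Schedule Alignment

Set $x_t^*=c_{Bt}W_A/(c_{At}W_B)$. Let $p_t^*$ and $\theta^*(t)$ be the probabilities and pivotalities at $\mathbf x^*$. Define salience and the associated rewards by

$$S_t\triangleq\ell_t'(\log x_t^*)\,p_t^*(1-p_t^*)\,\theta^*(t),\qquad v_{it}^*\triangleq W_i\,\frac{S_t}{\sum_jS_j}.\tag{3}$$

By (2), $S_t=x_t^*\,\partial_tF(\mathbf x^*)$. The alignment argument of Kuang, Lu and Zhu does not depend on the rule.

**Proposition 1.** *Under any victory rule, no profile other than (3) is a pure equilibrium.*

**Proof.** A pure equilibrium is interior by Lemma 2. The first-order conditions read

$$x_t\,\partial_tF(\mathbf x)=\lambda_Av_{At}=\lambda_Bv_{Bt}$$

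with $\lambda_A,\lambda_B>0$. Thus $v_{At}/v_{Bt}$ is constant in $t$ and must equal $W_A/W_B$. Hence $\mathbf x=\mathbf x^*$, and both schedules are proportional to $(S_t)$. ∎

### 3.2 Main Results

**Theorem 1 (Alignment under unequal scores).** *Let Assumption 1 hold and let $m\ge1$ be an integer. Suppose that either*

*(a) the rule is weighted with all scores at most $m$, with any quota and any number of battles; or*

*(b) the rule is arbitrary and $n\le m+1$.*

*If every battle satisfies $C(m)$, then for all budgets and costs, (3) is the unique pure equilibrium of the allocation game. If every battle satisfies $C(m)$ strictly, it is the unique Nash equilibrium when mixed strategies are allowed.*

Theorem 1 of Kuang, Lu and Zhu (2026a) and its extension to count rules (2026b) follow by taking $m=1$ and concave odds.

**Corollary 1.** *With Tullock battles and arbitrary biases, budgets and costs, (3) is the unique Nash equilibrium if the rule is weighted and every $r_t\le1/\max_ja_j$. The same holds under any victory rule if every $r_t\le1/(n-1)$.*

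When several integer score vectors represent the same rule, one may use the vector with the smallest maximum.

### 3.3 Proof of Theorem 1

Let $X_j$ indicate that $A$ wins battle $j$. Let $E_t$ be the event that $t$ is critical in the set of battles won by $A$. Then $\Pr(E_t)=p_t\,\theta(t)$.

**Exchange condition.** For all probabilities $p_1,\dots,p_n\in(0,1)$, all battles $s\ne t$, and all $K\subseteq\mathcal N$,

$$\sum_{j\in K}\Bigl(\mathbb E[X_j\mid E_t]-\mathbb E[X_j\mid E_s]\Bigr)\le m.\tag{4}$$

In case (b), this is immediate. Each term is at most one, and the term $j=s$ is nonpositive because $X_s=1$ on $E_s$. In case (a), it is Theorem 2 below. The hypotheses of Theorem 1 and formula (3) are symmetric in the teams, so it is enough to study manager $A$'s best response.

For $\mathbf x^0\in(0,\infty)^n$, define the compact simplex

$$T(\mathbf x^0)=\bigl\{\mathbf x\in[0,\infty)^n:\nabla F(\mathbf x^0)\cdot(\mathbf x-\mathbf x^0)=0\bigr\}.$$

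Against $\mathbf v_B^*$, the schedule $\mathbf v_A$ produces $x_t=x_t^*v_{At}/v_{At}^*$. Therefore

$$\nabla F(\mathbf x^*)\cdot\mathbf x=\frac{\sum_jS_j}{W_A}\sum_tv_{At},\tag{5}$$

and manager $A$'s problem is to maximize $F$ on $T(\mathbf x^*)$.

**Marginal returns.** Take positive vectors $\mathbf x^0$ and $\mathbf x\in T(\mathbf x^0)$ with $\mathbf x\ne\mathbf x^0$. I claim that there are battles $t$ and $s$ with

$$x_t>x_t^0,\qquad x_s<x_s^0,\qquad\frac{\partial_tF(\mathbf x)}{\partial_tF(\mathbf x^0)}\le\frac{\partial_sF(\mathbf x)}{\partial_sF(\mathbf x^0)},\tag{6}$$

and that the last inequality is strict if $C(m)$ holds strictly.

Write $\eta_j=\ell_j(\log x_j)$ for the log-odds, and put $u_j=\eta_j-\eta_j^0$. Since $\nabla F(\mathbf x^0)$ is positive, $\mathbf u$ has entries of both signs. Choose $t$ to maximize $u_j$ and $s$ to minimize it. Then $u_t>0>u_s$, which gives the first two inequalities in (6).

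The probability of an outcome vector is $\prod_j\exp(\eta_jX_j)/(1+\exp\eta_j)$. Hence

$$\frac{\partial\log\Pr(E_t)}{\partial\eta_j}=\mathbb E[X_j\mid E_t]-p_j .$$

Along the segment $\boldsymbol\eta^0+\tau\mathbf u$, $0\le\tau\le1$, let $\delta_j=\mathbb E[X_j\mid E_t]-\mathbb E[X_j\mid E_s]$. Applying (4) to $(t,s)$ and to $(s,t)$ gives

$$\frac{d}{d\tau}\log\frac{\Pr(E_t)}{\Pr(E_s)}=\sum_ju_j\delta_j\le u_t\sum_{\delta_j>0}\delta_j+|u_s|\sum_{\delta_j<0}|\delta_j|\le m(u_t-u_s).$$

Thus, with $H_j=\Pr(E_j)\exp(-m\eta_j)$, the ratio $H_t/H_s$ is no larger at $\mathbf x$ than at $\mathbf x^0$.

By (2), $\partial_jF=H_j\,g_j(\log x_j)$, where

$$g_j(z)=\exp\bigl(m\ell_j(z)-z\bigr)\bigl(1-P_j(z)\bigr)\ell_j'(z).$$

The upper inequality in (1) says that

$$(\log g_j)'=(m-P_j)\ell_j'+\frac{\ell_j''}{\ell_j'}-1\le0 .$$

In passing from $\mathbf x^0$ to $\mathbf x$, the factor $g_t$ therefore weakly falls and $g_s$ weakly rises. Both changes are strict if $C(m)$ holds strictly. This proves the claim.

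**Existence.** I show that

$$F(\mathbf x)\le F(\mathbf x^0)\qquad\text{for all positive }\mathbf x^0\text{ and all }\mathbf x\in T(\mathbf x^0).\tag{7}$$

Let $\pi_j=\partial_jF(\mathbf x^0)$ and $\varepsilon>0$. The function

$$F(\mathbf x)+\varepsilon\sum_j\pi_jx_j^0\log x_j$$

tends to $-\infty$ at the relative boundary of $T(\mathbf x^0)$. It therefore attains its maximum on that simplex at a positive vector $\mathbf x$. By the first-order conditions,

$$\frac{\partial_jF(\mathbf x)}{\pi_j}+\varepsilon\,\frac{x_j^0}{x_j}$$

does not depend on $j$. If $\mathbf x\ne\mathbf x^0$, then (6) makes this expression strictly smaller at $t$ than at $s$. So the maximizer is $\mathbf x^0$ for every $\varepsilon$. Letting $\varepsilon\downarrow0$ proves (7) for positive $\mathbf x$, and continuity covers the boundary.

Taking $\mathbf x^0=\mathbf x^*$ shows that $\mathbf v_A^*$ is a best response to $\mathbf v_B^*$. By symmetry, (3) is an equilibrium. Proposition 1 excludes any other pure equilibrium.

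**Uniqueness among mixed strategies.** Suppose $C(m)$ holds strictly and that some $\mathbf x\ne\mathbf x^*$ also maximizes $F$ on $T(\mathbf x^*)$. The midpoint $\bar{\mathbf x}$ of $\mathbf x$ and $\mathbf x^*$ is positive. At least one endpoint $\mathbf y\in\{\mathbf x,\mathbf x^*\}$ satisfies $\nabla F(\bar{\mathbf x})\cdot(\mathbf y-\bar{\mathbf x})\le0$. Weakly raising one coordinate of $\mathbf y$ moves it into $T(\bar{\mathbf x})$. Monotonicity and (7) then give $F(\mathbf y)\le F(\bar{\mathbf x})$.

So $\bar{\mathbf x}$ is a positive maximizer on $T(\mathbf x^*)$, and $\nabla F(\bar{\mathbf x})$ is proportional to $\nabla F(\mathbf x^*)$. This contradicts the strict form of (6). Each schedule in (3) is thus the only best response to the other.

Let $\Pi$ denote $A$'s expected payoff and put $V=\Pi(\mathbf v_A^*,\mathbf v_B^*)$. Any mixed equilibrium $(\mu_A,\mu_B)$ satisfies the usual constant-sum inequalities

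$$V\le\Pi(\mathbf v_A^*,\mu_B)\le\Pi(\mu_A,\mu_B)\le\Pi(\mu_A,\mathbf v_B^*)\le V.$$

Hence $\mu_A$ is concentrated on best responses to $\mathbf v_B^*$, and $\mu_B$ on best responses to $\mathbf v_A^*$. They are the point masses at (3). ∎

### 3.4 Proof of the Exchange Condition

**Theorem 2.** *Every weighted rule with scores at most $m$ satisfies (4).*

The proof removes the probabilities $p_j$ by conditioning on the sum of two independent outcome vectors. What remains is a question about uniformly random signs, answered by the next lemma.

**Lemma 3 (Signs conditioned on an interval).** *Let $I$ be a finite set, and let $a_j\in\{1,\dots,m\}$ for $j\in I$. Let $\gamma\in\mathbb R$ and $\omega\ge0$, and suppose that*

$$\Omega=\Bigl\{\boldsymbol\xi\in\{-1,1\}^I:\Bigl|\sum_{j\in I}a_j\xi_j-\gamma\Bigr|\le\omega\Bigr\}$$

*is nonempty. Let $M\ge\max\{m-1,\gamma\}$ be an integer. If $\boldsymbol\xi$ is uniform on $\Omega$, then $\mathbb E\sum_{j\in K}\xi_j\le M$ for every $K\subseteq I$.*

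The bound depends on the center of the interval but not on its width or on $|I|$. Appendix B proves it by induction. Averaging two distinct elements of $\Omega$ cancels the coordinates where they differ and leaves a smaller problem with the same center. When only one sign vector remains, a pigeonhole argument shows that it has at most $M$ plus signs.

**Proof of Theorem 2.** Draw $\mathbf X$ from the outcome distribution conditional on $E_t$. Independently, draw $\mathbf X'$ conditional on $E_s$. The possible pairs are those with $X_t=X'_s=1$ and

$$0\le\mathbf a\cdot\mathbf X-Q\le a_t-1,\qquad0\le\mathbf a\cdot\mathbf X'-Q\le a_s-1.\tag{8}$$

Each has probability proportional to $\prod_j\exp\bigl(\eta_j(X_j+X_j')\bigr)$. Given the vector $\mathbf X+\mathbf X'$, the pair is therefore uniform over the possible pairs with that sum.

Fix such a sum. It determines

$$\alpha=X_t-X_t'\in\{0,1\},\qquad\beta=X_s'-X_s\in\{0,1\},\qquad\sigma=\mathbf a\cdot(\mathbf X+\mathbf X')-2Q,$$

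and the set $I=\{j\ne s,t:X_j+X_j'=1\}$. The only remaining freedom is in the signs $\xi_j=X_j-X_j'$ for $j\in I$. Put

$$\Delta=\mathbf a\cdot(\mathbf X-\mathbf X')=\sum_{j\in I}a_j\xi_j+\alpha a_t-\beta a_s .$$

The two surpluses in (8) are $(\sigma+\Delta)/2$ and $(\sigma-\Delta)/2$. So (8) is equivalent to $\Delta_-\le\Delta\le\Delta_+$, where

$$\Delta_-=\max\{-\sigma,\ \sigma-2a_s+2\},\qquad\Delta_+=\min\{\sigma,\ 2a_t-2-\sigma\}.$$

If $\Delta_-=-\sigma$, then $\Delta_-+\Delta_+\le0$. Otherwise $\Delta_-+\Delta_+\le2(a_t-a_s)$. Thus $\boldsymbol\xi$ is uniform on a set of the form in Lemma 3, with center

$$\gamma=\frac{\Delta_-+\Delta_+}{2}-\alpha a_t+\beta a_s\le\max\{a_s,a_t\}-\alpha a_t\le m-\alpha .$$

Apply the lemma with $M=m-\alpha$. In $\sum_{j\in K}(X_j-X_j')$, the coordinates in $I$ contribute at most $m-\alpha$ in conditional expectation. Coordinate $t$ contributes at most $\alpha$, coordinate $s$ contributes at most zero, and all others contribute zero. The conditional expectation is at most $m$. Averaging over $\mathbf X+\mathbf X'$ proves (4). ∎

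## 4 Discussion

Fix the budgets, the rule and the technologies. Say that *pure equilibrium exists at all costs* if the allocation game has one for every positive cost profile. This section gives three exact characterizations of that property. Their proofs are in Appendix C.

### 4.1 The Role of the Curvature Condition

The bound $1/m$ is attained when $m$ lighter battles can exactly replace a group of the heaviest ones, but fewer of them cannot.

**Proposition 2.** *Let $\ell_t(z)=rz$ in every battle, and let the rule be weighted with largest score $m$. Suppose that, for some positive integer $b$ coprime to $m$, there are three disjoint groups of battles:*

1. *$m$ battles of score $b$;*
2. *$b$ battles of score $m$;*
3. *a possibly empty group with total score $Q-bm$.*

*Then pure equilibrium exists at all costs if and only if $r\le1/m$.*

For any $m$ and any $n\ge m+2$, take one battle of score $m$, another $n-1$ battles of score one, and the majority quota $Q=\lceil(n+m)/2\rceil$. Since $m\le Q\le n-1$, the proposition applies with $b=1$. The first bound in Corollary 1 therefore cannot be raised, even for majority quotas. The example in the Introduction is the case $m=6$, $n=8$. Taking instead $m=Q=n-1$ shows that the second bound, $1/(n-1)$, cannot be raised either.

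With equal scores, the curvature condition is exact beyond the Tullock class.

**Proposition 3.** *Consider a count rule with $2\le Q\le n-1$, and suppose all battles share one technology satisfying Assumption 1. Then pure equilibrium exists at all costs if and only if that technology satisfies $C(1)$.*

This includes simple majority over any odd number $n\ge3$ of battles.

### 4.2 The Role of the Victory Rule

**Proposition 4.** *Let $\ell_t(z)=rz$ in every battle, with $1/2<r\le1$. Under a victory rule without irrelevant battles, pure equilibrium exists at all costs if and only if the rule is a count rule.*

Sufficiency was proved by Kuang, Lu and Zhu (2026b). Necessity is new and ranges over all monotone rules, weighted or not. The cutoff $1/2$ is exact, since Theorem 1 covers every weighted rule with scores in $\{1,2\}$ when $r\le1/2$.

### 4.3 Implications and Applications

**Scoring in team competitions.** Consider twelve matches, four each worth one, two and three points, in which team $A$ needs thirteen points. Proposition 2 applies with $m=3$ and $b=1$, because the remaining matches include scores $3+3+2+2=10$. With a common Tullock power, aligned rewards are an equilibrium at all costs exactly when $r\le1/3$. That power remains sufficient however many matches of these three values are added.

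**Electoral targeting.** If rewards are read as campaign spending, the allocation game is a weighted-majority Blotto game. Take equal budgets, equal costs and identical unbiased Tullock battles. Then $p_t^*=1/2$, and (3) makes spending proportional to the Banzhaf index, as in Lake (1979). The example in the Introduction shows that this allocation can fail at $r=1$. By Corollary 1, it is the unique equilibrium whenever $r$ is at most the reciprocal of the largest district's vote count.

## 5 Concluding Remarks

For Tullock battles, reward alignment survives unequal scores whenever each power is at most the reciprocal of the largest score. The guarantee is independent of the number of battles because the exchange bound (4) depends only on the largest score. For count rules, the same argument replaces concave odds by a nonincreasing hazard rate.

Two questions remain open here. One is the exact threshold for an individual weighted rule outside the class in Proposition 2. The other is how managers randomize when no pure equilibrium exists.

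# Appendix

## A Proofs for Section 2

### Proof of Lemma 1

Given the other efforts, team $i$'s player in battle $t$ maximizes $\theta(t)v_{it}$ times her probability of winning the battle, minus $c_{it}e_{it}$.

Consider a pure equilibrium. If $\theta(t)=0$, both players choose zero and the battle is a fair coin. If $\theta(t)>0$, neither effort is zero, because a player with a positive stake has no best response to zero effort. In both cases the battle probability lies in $(0,1)$. All outcome vectors thus have positive probability. Since no battle is irrelevant, every $\theta(t)$ is positive.

The first-order conditions are

$$c_{it}e_{it}=\theta(t)\,v_{it}\,P_t(z_t)\bigl(1-P_t(z_t)\bigr)\ell_t'(z_t),\qquad i\in\{A,B\},$$

where $z_t=\log(e_{At}/e_{Bt})$. Their ratio gives $e_{At}/e_{Bt}=x_t$. These ratios determine the pivotalities, and the displayed equations then determine a unique positive effort profile.

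Under $C(1)$, each player's winning probability against a positive effort has the form $1-\exp(-\Lambda)$, with $\Lambda$ concave in her own effort. It is therefore concave, and it is continuous at zero. The first-order conditions are then sufficient. ∎

### Proof of Lemma 2

A manager who funds every battle wins all of them with positive probability. In a pure equilibrium, both teams therefore have a positive chance of victory. The winner is then a nonconstant function of the uncertain battles, so some battle $s$ has $p_s\in(0,1)$ and $\theta(s)>0$.

No battle $t$ with $\theta(t)>0$ can be left unfunded by both managers. Otherwise $A$ could scale her schedule by $1-\varepsilon$ and put $\varepsilon W_A$ on $t$. This raises $p_t$ from $1/2$ to $1$, while the other probabilities converge to their original values as $\varepsilon\downarrow0$. Her gain tends to $\theta(t)/2>0$. Since $p_s\in(0,1)$, it follows that both managers fund $s$.

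If exactly one manager funded some battle, she could move half of that reward to $s$. She would still win the first battle surely and would gain in $s$, a contradiction. Hence every $p_t$ lies in $(0,1)$, and every $\theta(t)$ is positive. By the previous paragraph, both managers fund every battle. ∎

## B Proofs for Section 3

### Proof of Lemma 3

**Step 1: $\Omega$ has one element.** Let $\Omega=\{\boldsymbol\xi\}$. It suffices to show that $\boldsymbol\xi$ has at most $M$ plus signs. Put

$$d=\sum_{j\in I}a_j\xi_j,\qquad h=\max\{d-M,0\}.$$

Both are integers. I first claim that

$$\sum_{j\in R}a_j\xi_j\notin[0,h]\qquad\text{for every nonempty }R\subseteq I.\tag{9}$$

Suppose this sum equals $\rho\in[0,h]$. Reversing the signs on $R$ gives a different vector with total $d-2\rho$. If $h=0$, the total is unchanged. If $h>0$, then $0\le\rho\le d-M\le d-\gamma$, so $|d-2\rho-\gamma|\le d-\gamma\le\omega$. In both cases the new vector belongs to $\Omega$, a contradiction.

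List the scores carrying a plus sign in any order, with partial sums $0=\Sigma_0^+<\dots<\Sigma_k^+$. Do the same for the minus signs, obtaining $0=\Sigma_0^-<\dots<\Sigma_l^-$. Then $\Sigma_k^+-\Sigma_l^-=d$. For $0\le i\le k$, let $j(i)$ be the largest index with $\Sigma^-_{j(i)}\le\Sigma_i^+$, and set

$$\rho_i=\Sigma_i^+-\Sigma^-_{j(i)}\ge0 .$$

If $j(i)<l$, then $\rho_i\le m-1\le M$, because the next score with a minus sign is at most $m$. If $j(i)=l$, then $\rho_i\le d\le M+h$. Hence $0\le\rho_i\le M+h$ for all $i$, and $\rho_0=0$.

For $i<i'$, we have $j(i)\le j(i')$. The difference $\rho_{i'}-\rho_i$ is the signed sum of the plus terms numbered $i+1,\dots,i'$ and the minus terms numbered $j(i)+1,\dots,j(i')$. This set of terms is nonempty, so (9) gives $\rho_{i'}-\rho_i\notin[0,h]$. The $\rho_i$ are therefore distinct, and taking $i=0$ shows that $\rho_1,\dots,\rho_k$ all exceed $h$. These are $k$ distinct integers in $(h,M+h]$, so $k\le M$.

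**Step 2: Induction on $|I|$.** Step 1 covers $I=\emptyset$ and every other case with $|\Omega|=1$. Suppose $|\Omega|\ge2$. Choose $(\boldsymbol\xi,\boldsymbol\xi')$ uniformly among ordered pairs of distinct elements of $\Omega$. Each component is uniform on $\Omega$.

Condition on $\mathbf y=(\boldsymbol\xi-\boldsymbol\xi')/2$. The set $J=\{j:y_j=0\}$ is a proper subset of $I$. Outside $J$, the two vectors equal $\mathbf y$ and $-\mathbf y$. On $J$ they share a restriction $\boldsymbol\zeta\in\{-1,1\}^J$. Both vectors lie in $\Omega$ exactly when

$$\Bigl|\sum_{j\in J}a_j\zeta_j-\gamma\Bigr|\le\omega-\Bigl|\sum_{j\in I\setminus J}a_jy_j\Bigr| .$$

Given $\mathbf y$, the vector $\boldsymbol\zeta$ is thus uniform on a nonempty set of the same form, with the same center $\gamma$ and fewer coordinates. The induction hypothesis gives $\mathbb E\bigl[\sum_{j\in K\cap J}\zeta_j\mid\mathbf y\bigr]\le M$. Consequently,

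$$\mathbb E\sum_{j\in K}\xi_j=\mathbb E\sum_{j\in K}\frac{\xi_j+\xi_j'}{2}=\mathbb E\sum_{j\in K\cap J}\zeta_j\le M. \qquad\blacksquare$$

## C Proofs for Section 4

Sufficiency in Propositions 2–4 follows from Theorem 1. Necessity uses one lemma. A *subrule* is the rule obtained by fixing the outcomes of some, possibly none, of the battles.

**Lemma 4.** *If pure equilibrium exists at all costs, then under every subrule $A$'s winning probability is quasiconcave in the remaining ratios $x_t\ge0$. The same holds for $B$ in the reciprocal ratios.*

**Proof.** Every positive vector $\mathbf x^0$ equals $\mathbf x^*$ for some costs. By Proposition 1 and (5), it maximizes $F$ on $T(\mathbf x^0)$. Suppose $\mathbf x^0$ lies on the segment between positive vectors $\mathbf x$ and $\mathbf x'$. One endpoint $\mathbf y$ satisfies $\nabla F(\mathbf x^0)\cdot(\mathbf y-\mathbf x^0)\le0$, and monotonicity gives $F(\mathbf y)\le F(\mathbf x^0)$. Thus $F$ is quasiconcave.

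Fixing a battle's outcome amounts to sending its ratio to $0$ or $\infty$. Quasiconcavity is preserved under pointwise limits, and it extends to zero coordinates by continuity. The argument for $B$ is symmetric. ∎

The proofs below reduce to sums of one-variable functions. Quasiconcavity of such sums is studied in general by Debreu and Koopmans (1982). The cases needed here are checked directly.

### Proof of Proposition 2

Suppose pure equilibrium exists at all costs. Give $A$ the battles in the third group, and give $B$ all battles outside the three groups. Under this subrule, $A$ needs $bm$ points from the first two groups.

Set $x_j=\tau^{b/r}y$ in the first group and $x_j=\tau^{m/r}y'$ in the second, where $\tau>0$. The battle odds are $\tau^by^r$ and $\tau^m(y')^r$. By Lemma 4, $A$'s winning probability divided by $\tau^{bm}$ is quasiconcave in $(y,y')$.

As $\tau\downarrow0$, only outcomes with exactly $bm$ points contribute to the limit. Since $b$ and $m$ are coprime, there are two such outcomes: winning exactly the first group, and winning exactly the second. The limit

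$$G(y,y')=y^{rm}+(y')^{rb}$$

must therefore be quasiconcave on $[0,\infty)^2$.

The function $G$ equals one at $(0,1)$ and at $\bigl(\varepsilon,(1-\varepsilon^{rm})^{1/(rb)}\bigr)$. At their midpoint it equals

$$1+\bigl(2^{-rm}-\tfrac12\bigr)\varepsilon^{rm}+o(\varepsilon^{rm}).$$

If $rm>1$, this is below one for small $\varepsilon>0$. Hence $r\le1/m$. ∎

### Proof of Proposition 3

Suppose pure equilibrium exists at all costs. Give $Q-1$ battles to $A$ and $n-Q-1$ battles to $B$. Team $A$ needs one of the two remaining battles, so it wins with probability $1-\exp\bigl(-\Lambda(x)-\Lambda(x')\bigr)$.

Apply Lemma 4 to the points $(x,x')$ and $(x',x)$. This gives

$$2\Lambda\Bigl(\frac{x+x'}2\Bigr)\ge\Lambda(x)+\Lambda(x').$$

Since $\Lambda$ is continuous, it is concave. This is the upper inequality in $C(1)$. Team $B$'s quota $n-Q+1$ also lies between $2$ and $n-1$, so the same argument gives the lower inequality. ∎

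### Proof of Proposition 4

Suppose pure equilibrium exists at all costs. Consider two subrules on three battles, described by $A$'s minimal winning sets:

$$\text{(I)}\quad\{1\},\ \{2,3\};\qquad\qquad\text{(II)}\quad\{1,2\},\ \{1,3\}.$$

Subrule (I) has scores $(2,1,1)$ and quota $2$. The calculation in the proof of Proposition 2, with $m=2$ and $b=1$, shows that it violates Lemma 4 when $r>1/2$. Under (II), team $B$ faces (I). Neither subrule can therefore occur, under any labeling.

Write $U+t$ and $U-t$ for adding and removing a battle. A subrule has *base* $Z$ if, among the fixed battles, $A$ wins exactly those in $Z$. Let $U$ be a winning set of smallest size. If $U=\mathcal N$, the rule is a count rule. Otherwise fix any $t\notin U$.

**Step 1: $U-s+t$ wins for some $s\in U$.** Since $t$ is critical in some set, it belongs to a minimal winning set. Among minimal winning sets containing $t$, choose $D$ to minimize $|D\setminus U|$.

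Suppose $D\setminus U$ contains some $j\ne t$. The set $D-j$ loses, while $(D-j)\cup U$ wins. Choose an inclusion-minimal $L\subseteq U\setminus D$ such that $(D-j)\cup L$ wins. Then $L\ne\emptyset$, and there are three cases.

- If $L$ contains distinct battles $s,s'$, the subrule on $\{j,s,s'\}$ with base $(D-j)\cup(L-s-s')$ has minimal winning sets $\{j\}$ and $\{s,s'\}$. This is (I).
- If $L=\{s\}$ and $D-j-t+s$ wins, the subrule on $\{s,j,t\}$ with base $D-j-t$ has minimal winning sets $\{s\}$ and $\{j,t\}$. This is also (I).
- If $L=\{s\}$ and $D-j-t+s$ loses, then $t$ is critical in $D-j+s$. Any minimal winning subset of that set contains $t$ and has fewer elements outside $U$ than $D$ does. This contradicts the choice of $D$.

Hence $D\subseteq U+t$. Since $D$ is minimal and contains $t$, it omits some $s\in U$. Then $U-s+t\supseteq D$ wins.

**Step 2: $U-s'+t$ wins for every $s'\in U$.** Suppose it loses for some $s'\ne s$. Consider the subrule on $\{s,s',t\}$ with base $U-s-s'$. The pairs $\{s',s\}$ and $\{s',t\}$ win, and $\{s,t\}$ loses. Every singleton loses because $U$ has smallest size. This is (II), a contradiction.

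Thus exchanging one battle of a smallest winning set for any outside battle gives another smallest winning set. Repeated exchanges reach every set of size $|U|$. All such sets win and no smaller set does, so the rule is a count rule. ∎
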